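# The operator norm of column submatrices of random Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an arbitrary set of $n$ columns of an $N\times N$ Toeplitz matrix generated by independent centered variables of variance one. We prove that the expected operator norm of this submatrix is at most $C(\sqrt{N\Lambda}+\sqrt{n\log n})$, where $\Lambda=\log(2+\log n/\log(2N/n))$. For a suitable distribution, depending on $N$ and $n$, almost every set of columns attains this order. In particular, for $n\approx N/\log^2N$ the norm can be of order $\sqrt{N\log\log N}$, whereas Adamczak showed that it is $O(\sqrt N)$ for consecutive columns. We also extend his results under a $p$-th moment assumption ($p>2$) to all sets of columns. The best constant in this extension grows like $\sqrt{\log(1/(p-2))}$ as $p\to2$, and the critical moment is $\mathbb EX^2\log\log|X|$.

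## 1 Introduction

**Generalities on rectangular Toeplitz matrices** The operator norm of a random $n\times n$ Toeplitz matrix exceeds that of a matrix with independent entries by a logarithmic factor. For symmetric matrices the order $\sqrt{n\log n}$ was found by Meckes [9] in the subgaussian case and by Adamczak [1] under second moment assumptions. Sen and Virág [13] identified the limiting constant.

Rectangular matrices were treated by Adamczak in [2]. Let $T$ be an $N\times n$ Toeplitz matrix, $N\ge n$, generated by independent centered variables $X_k$ of variance one. He proved that if $\|X_k\|_p\le L$ for some $p>2$, then

$$\mathbb E\|T\|\le C_pL\big(\sqrt N+\sqrt{n\log n}\big).\tag{1}$$

If moreover $N\ge C_{L,p,\delta,\eta}\,n\log n$, then with probability at least $1-\delta$,

$$(1-\eta)\sqrt N|x|\le|Tx|\le(1+\eta)\sqrt N|x|\quad\text{for all }x\in\mathbb R^n.\tag{2}$$

His constant $C_p$ is unbounded as $p\to2$. With no assumption beyond the variance he obtained

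$$\mathbb E\|T\|\le C\big(\sqrt N+(Nn)^{1/4}\sqrt{\log n}\big),\tag{3}$$

and conjectured that the correct order is still $\sqrt N+\sqrt{n\log n}$. Onatski [10] has since found exact asymptotics of the norm when $p>2$ and $N/n=o(\log^\alpha N)$ for some $\alpha<1$.

The matrix $T$ consists of the first $n$ columns of a square Toeplitz matrix. In compressed sensing the columns correspond to the support of a signal, which can be any set. For random signs and arbitrary sets of rows and columns, Rauhut [11, Theorem III.4] proved (2) when $N\ge C\eta^{-2}n\log^2(4n/\delta)$. Subgaussian estimates that hold simultaneously for all sets of columns, at the cost of further logarithms, are given in [6].

We determine how far (1)–(3) extend to arbitrary sets of columns, keeping the rows consecutive. Both (1) and (2) survive, but (3) and the conjectured bound fail. We find the exact order of the failure and the integrability needed to prevent it.

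**Notation and the main result** We write $[N]=\{1,\dots,N\}$. A sequence $(X_k)_{|k|<N}$ is called *standardized* if its terms are independent and centered, with variance one. For $J\subset[N]$ of cardinality $n\ge2$, let

$$T_J=[X_{i-j}]_{i\in[N],\,j\in J}.$$

The Euclidean norm is denoted by $|\cdot|$ and the corresponding operator norm by $\|\cdot\|$. The letters $C,c$ stand for positive constants that may change from line to line. They are absolute unless a subscript indicates otherwise. Put

$$\Lambda=\log\Big(2+\frac{\log n}{\log(2N/n)}\Big).$$

**Theorem 1.1.** *Let $2\le n\le N$.*

*(i) There is a symmetric distribution of variance one, depending only on $N$ and $n$, such that for i.i.d. variables $X_k$ with this distribution,*

$$\mathbb E\|T_J\|\ge c\big(\sqrt{N\Lambda}+\sqrt{n\log n}\big)$$

*for all but a proportion at most $\exp(-N^{1/3})$ of the $n$-element sets $J\subset[N]$.*

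*(ii) For every $n$-element set $J\subset[N]$ and all independent centered $X_k$ with $\mathbb EX_k^2\le1$,*

$$\mathbb E\|T_J\|\le C\big(\sqrt{N\Lambda}+\sqrt{n\log n}\big).$$

The proof occupies Section 2.

**A discussion of the lower bound** If $n\approx N^{1-\gamma}$ with $\gamma\in(0,1)$ fixed, then $\Lambda\to\log(1+1/\gamma)$. If $N/n\le\exp(\sqrt{\log N})$, then $\Lambda$ is of order $\log\log N$. Thus for $n=\lfloor N/\log^2N\rfloor$ almost every $J$ admits a norm of order $\sqrt{N\log\log N}$, while (3) gives $O(\sqrt N)$ for $J=[n]$.

There are also explicit examples. For large $N$, choose $m=\lfloor\sqrt{\log N}\rfloor$ primes between $\log^3N$ and $2\log^3N$. Let $J$ consist of their multiples in $[N]$, so that $|J|\le N/\log^2N$. Put $s=\lfloor\log_2m\rfloor$, and let $X_k$ take each of the values $\pm\sqrt{N/(16s)}$ with probability $8s/N$ and vanish otherwise. Then, with probability tending to one,

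$$\|T_J\|\ge c\sqrt{N\log\log N},\tag{4}$$

although every entry is $o(\sqrt N)$ and every row and column has length $O(\sqrt N)$.

These examples use nonconsecutive columns, so they do not contradict the conjecture of [2] in its original form. They show that its validity depends on the arrangement of the columns.

**Further results and remarks** Let $\psi\colon[0,\infty)\to[1,\infty)$ be nondecreasing. Denote by $\mathcal X(\psi,L)$ the class of standardized sequences with $\mathbb EX_k^2\psi(|X_k|)\le L$ for all $k$.

**Theorem 1.2.** *(i) There exist constants $C_{\psi,L}$ such that*

$$\mathbb E\|T_J\|\le C_{\psi,L}\big(\sqrt N+\sqrt{n\log n}\big)$$

*for all $L,N,J$ and all sequences in $\mathcal X(\psi,L)$ if and only if $\liminf_{t\to\infty}\psi(t)/\log\log t>0$.*

*(ii) The following holds if and only if $\psi(t)/\log\log t\to\infty$. For all $L$ and all $\delta,\eta\in(0,1)$ there is a constant $A=A_{\psi,L,\delta,\eta}$ such that, whenever $N\ge An\log n$, each matrix $T_J$ generated by a sequence in $\mathcal X(\psi,L)$ satisfies (2) with probability at least $1-\delta$.*

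*(iii) For $p>2$, let $C_p^*$ be the least constant for which (1), with $L=\max_k\|X_k\|_p$, holds for all matrices $T_J$ generated by standardized sequences. Then*

$$c\sqrt{\log\Big(2+\frac1{p-2}\Big)}\le C_p^*\le C\sqrt{\log\Big(2+\frac1{p-2}\Big)}.$$

For consecutive rows and fixed $\delta,\eta$, part (ii) removes one logarithm from Rauhut's condition. The remaining one is needed for every $J$, by the Gaussian estimate (6) below.

Below the critical moment, a single distribution already provides a counterexample.

**Proposition 1.3.** *Suppose that $\liminf_{t\to\infty}\psi(t)/\log\log t=0$. There are a symmetric variable $X$ with $\mathbb EX^2=1$ and $\mathbb EX^2\psi(|X|)<\infty$, integers $N_r\to\infty$, and sets $J_r\subset[N_r]$ of size $\lfloor N_r/\log^2N_r\rfloor$, such that the matrices generated by independent copies of $X$ satisfy $\|T_{J_r}\|/\sqrt{N_r}\to\infty$ in probability.*

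Both results are proved in Section 3.

The lower bounds place a piece of a Riesz product inside a set that contains a translate of every small configuration. Such *universal sets* were studied by Alon, Bukh and Sudakov [3]. For the upper bound we assign each large entry to its row or its column, whichever has received fewer entries so far. This is the two-choice rule of Azar, Broder, Karlin and Upfal [5], whose layered induction we adapt to entries that arrive a whole diagonal at a time. A related squaring of densities under random translations appears in [4]. Decompositions into row-sparse and column-sparse parts are familiar from random graphs, see [7]. The smaller entries are handled by decoupling and the noncommutative Khintchine inequality, as in [11], together with a self-bounding argument of the kind used by Rudelson [12].

## 2 Proof of Theorem 1.1

Put $K=N/n$ and $\ell=\log N$, and let $N_0$ denote a sufficiently large absolute constant. We will use the relations

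$$e^\Lambda-1=\frac{\log(2N)}{\log(2K)},\qquad n\log N\le n\log n+N.\tag{5}$$

For a finitely supported sequence $x=(x_k)_{k\in\mathbb Z}$ and a finite set $J\subset\mathbb Z$, define

$$\Gamma_J(x)=[x_{i-j}]_{i\in\mathbb Z,\,j\in J}.$$

Thus $\Gamma_J(x)g=x*g$ for $g$ supported in $J$. Let $T_J(x)$ be the submatrix with rows in $[N]$. We set $X_k=0$ for $|k|\ge N$ and write $e_k$ for the unit sequence at $k$. The letters $\varepsilon_k$ denote independent Rademacher variables, independent of everything else, and $\varepsilon w=(\varepsilon_kw_k)_k$.

**The lower bound** Call $J\subset[N]$ *$m$-universal* if for every set $F$ of at most $m$ integers in $[0,N/4]$ there is an integer $z\in[1,N/2]$ with $z+F\subset J$. The first lemma follows the proof of Theorem 1.2 in [3].

**Lemma 2.1.** *If $N\ge N_0$ and $1\le m\le\ell/(2\log(2K))$, then the proportion of $n$-element subsets of $[N]$ that are not $m$-universal is at most $\exp(-N^{1/3})$.*

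*Proof.* Include each point of $[N]$ in a set $J'$ independently with probability $1/(2K)$. With probability at least $1/2$ we have $|J'|\le n$. Conditionally on this event, adding random points to $J'$ produces a uniform $n$-element set. The proportion in question is therefore at most twice the probability that $J'$ is not $m$-universal.

Fix a nonempty admissible $F$. Since $|F-F|\le m^2$, at least $\lfloor N/2\rfloor/m^2$ of the translates $z+F$, $1\le z\le N/2$, can be chosen pairwise disjoint. They lie in $J'$ independently, each with probability at least $(2K)^{-m}\ge N^{-1/2}$. A union bound over $F$ shows that the proportion is at most

$$2N^m\exp\Big(-\frac{\lfloor N/2\rfloor}{m^2\sqrt N}\Big).$$

This suffices because $m\le\log N$. □

**Lemma 2.2.** *Let $N\ge N_0$, let $s$ be a positive integer with $2^s\le\ell$, and let $J$ be $2^s$-universal. Suppose that the $X_k$ are i.i.d. and symmetric, with $\mathbb P(|X_0|=M)\ge16s/N$ for some $M>0$. Then*

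$$\mathbb P\big(\|T_J\|\ge Ms/6\big)\ge1-32/s.$$

*Proof.* Put $b=\lfloor N/4\rfloor$. Call $(k_1,\dots,k_s)\in[b]^s$ *free* if $\sum_ta_tk_t\ne0$ for every nonzero $a\in\{-2,\dots,2\}^s$. We first show that for a free tuple and any signs $\varepsilon_t$, the sequence $x=M\sum_t\varepsilon_te_{k_t}$ satisfies $\|T_J(x)\|\ge Ms/\sqrt8$.

For $I\subset[s]$, let $k_I=\sum_{t\in I}k_t$ and $\varepsilon_I=\prod_{t\in I}\varepsilon_t$. Define

$$f=\sum_{I\subset[s]}\varepsilon_Ie_{k_I}.$$

By freeness the numbers $k_I$ are distinct, and $k_t+k_I=k_{I'}$ holds exactly when $t\notin I$ and $I'=I\cup\{t\}$. Hence $|f|^2=2^s$ and $\langle x*f,f\rangle=Ms2^{s-1}$, so $|x*f|\ge Ms|f|/2$.

Let $f_\nu$ be the restriction of $f$ to $[\nu b,(\nu+1)b)$. Then $x*f_\nu$ is supported in $[\nu b,(\nu+2)b)$, which gives $|x*f|^2\le2\sum_\nu|x*f_\nu|^2$. Consequently some nonzero $f_\nu$ satisfies $|x*f_\nu|\ge Ms|f_\nu|/\sqrt8$. Its support has at most $2^s$ points, so it has a translate $g$ supported in $J\cap[1,3N/4]$. The sequence $x*g$ is supported in $[N]$ and thus equals $T_J(x)g$. This proves the claim.

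Now let $S=\{k\in[b]:|X_k|=M\}$. Its cardinality is binomial with mean at least $2s$, so $\mathbb P(|S|<s)\le2/s$. When $|S|\ge s$, choose uniformly an ordered tuple of $s$ distinct elements of $S$. By exchangeability, it is uniform among tuples of distinct elements of $[b]$. It therefore fails to be free with probability at most $5^s/(b-s+1)$. This is at most $1/s$, because $2^s\le\ell$ and $N\ge N_0$.

Condition on all the $|X_k|$, on a free chosen tuple, and on the signs outside the tuple. Then $T_J=B+T_J(x)$, where $B$ is fixed and $x$ is as above, with independent signs. Symmetry and convexity give

$$\mathbb E_\varepsilon\|B+T_J(x)\|\ge\mathbb E_\varepsilon\|T_J(x)\|\ge Ms/\sqrt8.$$

Changing one sign changes the norm by at most $2M$. By the Efron–Stein inequality its conditional variance is at most $sM^2$. Chebyshev's inequality bounds the conditional probability of $\|T_J\|<Ms/6$ by $29/s$. Adding the three error terms completes the proof. □

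The explicit set from the introduction is $m$-universal. Indeed, let $p_1,\dots,p_m$ be the chosen primes and $z_1,\dots,z_m$ any integers. The Chinese remainder theorem gives $1\le z\le p_1\cdots p_m\le N/2$ with $p_t\mid z+z_t$ for every $t$. Thus (4) follows from Lemma 2.2.

*Proof of Theorem 1.1 (i).* We first check that for standard Gaussian $X_k$ and every $J$,

$$\mathbb E\|T_J\|\ge c\big(\sqrt N+\sqrt{n\log n}\big).\tag{6}$$

A single column gives the first term, so we may assume $N\ge5$. For $0\le k<N$, put

$$n_k=|\{j\in J:j+k\le N\}|,\qquad V_k=n_kX_k+(n-n_k)X_{k-N}.$$

The $V_k$ are independent Gaussian variables of variance at least $n^2/2$. Testing $T_J$ on complex exponentials gives, for integers $1\le\nu<N/2$,

$$\sqrt{Nn}\,\|T_J\|\ge\sum_{i\in[N],\,j\in J}X_{i-j}\cos\frac{2\pi\nu(i-j)}N=\sum_{k=0}^{N-1}V_k\cos\frac{2\pi\nu k}N=:\xi_\nu.$$

Orthogonality of the cosines yields $\mathbb E(\xi_\nu-\xi_{\nu'})^2\ge n^2N/2$ for $\nu\ne\nu'$. Proposition 4.4 now proves (6).

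Let $\Lambda_0$ be a large absolute constant. If $\Lambda\le\Lambda_0$ or $N\Lambda\le n\log n$, then (6) is enough. Otherwise put $s=\lfloor\Lambda\rfloor$. For $\Lambda_0$ large we have $N\ge N_0$ and $64\le s\le N/16$, and by (5),

$$2^s\le\frac{e^\Lambda-1}4\le\frac{\ell}{2\log(2K)}.$$

Let $X_k$ take each of the values $\pm\sqrt{N/(16s)}$ with probability $8s/N$ and vanish otherwise. Lemmas 2.1 and 2.2 give $\mathbb E\|T_J\|\ge\sqrt{Ns}/48$ for the required proportion of sets $J$. □

**The upper bound** The next proposition uses the random signs to control all rows of moderate length. The long rows enter only through the absolute values of their entries.

**Proposition 2.3.** *Let $w$ be a finitely supported nonnegative sequence and let $d\ge0$. Define*

$$R(J)=\Big\{i\in\mathbb Z:\sum_{j\in J}w_{i-j}^2>d\Big\},\qquad W(J)=[w_{i-j}]_{i\in R(J),\,j\in J},$$

*and put $\rho=\max(\|W(J)\|,\|W(-J)\|)$. Then*

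$$\mathbb E\|\Gamma_J(\varepsilon w)\|\le C\big(|w|+\sqrt{d\log n}+\rho\big).\tag{7}$$

*If $R(J)=R(-J)=\emptyset$, then the off-diagonal part $H_0$ of $T_J(\varepsilon w)^TT_J(\varepsilon w)$ satisfies*

$$\mathbb E\|H_0\|\le C\big(|w|\sqrt{d\log n}+d\log n\big).\tag{8}$$

*Proof.* Write $y=\varepsilon w$, $\Gamma=\Gamma_J(y)$ and $G=\Gamma^T\Gamma$. The substitutions $i=k+j'$ and $i=k-j$ show that

$$G_{jj'}=\sum_iy_{i-j}y_{i-j'}=\sum_ky_ky_{k+j'-j}=\sum_iy_{i+j}y_{i+j'}.\tag{9}$$

Define matrices indexed by $J\times J$ by

$$(Z_k)_{jj'}=w_k\,y_{k+j'-j}\,\mathbf 1_{\{j\ne j',\ k+j'\notin R(J),\ k-j\notin R(-J)\}},\qquad H=\sum_k\varepsilon_kZ_k.$$

The matrix $H$ is symmetric, with zero diagonal. The diagonal entries of $G$ equal $|w|^2$, and for $j\ne j'$,

$$|G_{jj'}-H_{jj'}|\le\sum_{i\in R(J)}w_{i-j}w_{i-j'}+\sum_{i\in R(-J)}w_{i+j}w_{i+j'}.$$

The two sums are entries of the Gram matrices of $W(J)$ and $W(-J)$. Hence

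$$\|\Gamma\|^2\le|w|^2+2\rho^2+\|H\|.\tag{10}$$

For polynomials in the $\varepsilon_k$, write $P\preceq Q$ if both $P$ and $Q-P$ have nonnegative coefficients. Use the same notation entrywise for matrices. Every monomial has nonnegative expectation, so $P\preceq Q$ implies $\mathbb E\operatorname{tr}P^r\le\mathbb E\operatorname{tr}Q^r$ for all positive integers $r$.

Dropping some of the indicators and using the two outer expressions in (9), we obtain

$$\Big(\sum_kZ_kZ_k^T\Big)_{j_1j_2}\preceq\sum_{i\notin R(J)}y_{i-j_1}y_{i-j_2}\sum_{j'\in J}w_{i-j'}^2\preceq dG_{j_1j_2},$$

$$\Big(\sum_kZ_k^TZ_k\Big)_{j_1j_2}\preceq\sum_{i\notin R(-J)}y_{i+j_1}y_{i+j_2}\sum_{j\in J}w_{i+j}^2\preceq dG_{j_1j_2}.$$

Let $r=\lceil\log n\rceil$ and $\alpha=(\mathbb E\|\Gamma\|^{2r})^{1/(2r)}$. The matrix $Z_k$ is linear in the signs and does not involve $\varepsilon_k$. Decoupling (Proposition 4.1) therefore allows us to replace $H$ by $\sum_k\varepsilon_k'Z_k$, with new independent signs $\varepsilon'_k$. Applying Proposition 4.2 to these signs gives

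$$\big(\mathbb E\operatorname{tr}H^{2r}\big)^{1/(2r)}\le C\sqrt r\,\big(2d^r\,\mathbb E\operatorname{tr}G^r\big)^{1/(2r)}\le C\alpha\sqrt{d\log n}.\tag{11}$$

Taking the $L_r$ norm in (10), we get

$$\alpha^2\le|w|^2+2\rho^2+C\alpha\sqrt{d\log n}.$$

Thus $\alpha$ is bounded by the right-hand side of (7). If both sets $R(\pm J)$ are empty, then $\rho=0$ and $H_0\preceq H$, so (8) follows from (11). □

**Corollary 2.4.** *Let $(Y_k)_{|k|<N}$ be independent and centered, with $\mathbb EY_k^2\le1$ and $Y_k^2\le u$. Put $Q=T_J(Y)^TT_J(Y)$ and $D=n\ell+u\ell^2$. Then*

$$\mathbb E\|Q-\mathbb EQ\|\le C(\sqrt{ND}+D),\qquad\mathbb E\|T_J(Y)\|\le C(\sqrt N+\sqrt D).$$

*Proof.* Let $d$ be the largest of the sums $\sum_{j\in J}Y_{i\pm j}^2$, $i\in\mathbb Z$. At most $6N$ of these sums are not identically zero. Since $\mathbb E\exp(Y_k^2/u)\le e^{2/u}$, Jensen's inequality gives

$$\mathbb Ed\le2n+u\log(6N).$$

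Symmetrize the off-diagonal part of $Q$ by Proposition 4.1, and apply (8) conditionally with $w_k=|Y_k|$. As $\mathbb E|w|^2\le2N$, the Cauchy–Schwarz inequality bounds the expected norm of this part by $C(\sqrt{ND}+D)$.

The matrix $\mathbb EQ$ is diagonal. Each diagonal entry of $Q-\mathbb EQ$ is a difference of two partial sums of the variables $Y_k^2-\mathbb EY_k^2$, whose variances are at most $u$. By Doob's inequality, the largest absolute value of these entries has expectation at most $4\sqrt{2Nu}$. This proves the first estimate. The second follows because $\|\mathbb EQ\|\le N$. □

We turn to the large entries. Elements of $\mathbb Z\times J$ will be called *cells*, and rows and columns will be called *lines*. A *diagonal* is the set of cells with a given value of $i-j$.

For a finite set $\mathcal E$ of cells, let $h(\mathcal E)$ be the least $h$ such that each cell of $\mathcal E$ can be assigned to its row or its column with no line receiving more than $h$ cells. This quantity is monotone and subadditive. If a matrix $B$ is supported in $\mathcal E$ and $|B_{ij}|\le w_{i-j}$, then

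$$\|B\|\le2\sqrt{h(\mathcal E)}\,|w|.\tag{12}$$

Indeed, by the Cauchy–Schwarz inequality the part $B'$ assigned to rows satisfies

$$|B'x|^2\le h(\mathcal E)\sum_{i,j}B_{ij}^2x_j^2\le h(\mathcal E)|w|^2|x|^2.$$

The same argument applies to the transpose of the other part.

**Lemma 2.5.** *Let $0<q\le1$ and $0<\theta\le1/4$. Let $\Delta_1,\dots,\Delta_m$ be distinct diagonals, $(\mathcal F_\nu)_{\nu=0}^m$ a filtration, and $\mathcal E\subset\bigcup_\nu\Delta_\nu$ a random set. Suppose that $\mathcal E\cap\Delta_\nu$ is $\mathcal F_\nu$-measurable and that*

$$\mathbb P(\mathcal E\cap\Delta_\nu\ne\emptyset\mid\mathcal F_{\nu-1})\le q\quad(1\le\nu\le m),\qquad q\,\mathbb E|\mathcal E|\le\theta^3.$$

*Then, with probability at least $1-3\theta$,*

$$h(\mathcal E)\le C\log\Big(2+\frac{\log(1/q)}{\log(1/\theta)}\Big).$$

*Proof.* At step $\nu$, assign each cell of $\mathcal E\cap\Delta_\nu$ to whichever of its two lines currently holds fewer cells, choosing the row in case of a tie. Cells on one diagonal share no line, so these assignments do not interfere with one another.

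For $t\ge1$, let $z_t(\nu)$ be the number of lines holding at least $t$ cells after step $\nu$, and put $z_t=z_t(m)$. Let $c_t(\nu)$ count the cells of $\Delta_\nu$ whose row and column both hold at least $t$ cells before step $\nu$. This variable is $\mathcal F_{\nu-1}$-measurable. A line can receive its $(t+1)$-st cell only if the other line of that cell already holds at least $t$. Therefore

$$z_{t+1}\le\sum_\nu c_t(\nu)\mathbf 1_{\{\mathcal E\cap\Delta_\nu\ne\emptyset\}}.$$

For every $\mu>0$ we also have the deterministic bound

$$\sum_\nu c_t(\nu)\mathbf 1_{\{z_t(\nu-1)\le\mu\}}\le\mu^2.$$

To see this, consider the last time at which at most $\mu$ lines hold $t$ or more cells. Every cell counted in the sum is the intersection of two of these lines. No cell is counted twice, since the diagonals are disjoint.

Conditioning term by term gives $\mathbb Ez_{t+1}\mathbf 1_{\{z_t\le\mu\}}\le q\mu^2$. Now set $a_t=(3/2)^{t-1}$ and $\mu_t=\theta^{2a_t}/q$. Since $z_1\le|\mathcal E|$, Markov's inequality yields

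$$\mathbb P(z_1>\mu_1)\le\theta,\qquad\mathbb P(z_t\le\mu_t,\ z_{t+1}>\mu_{t+1})\le\frac{q\mu_t^2}{\mu_{t+1}}=\theta^{a_t}.$$

These probabilities sum to at most $\theta+\theta/(1-\sqrt\theta)\le3\theta$. Outside the corresponding events, $z_t\le\mu_t$ for all $t$. In particular $z_t=0$ as soon as $2a_t>\log(1/q)/\log(1/\theta)$. □

*Conclusion of the proof of Theorem 1.1.* It remains to prove (ii). Since $\|T_J\|\le\sum_k|X_k|$, we may assume $N\ge N_0$. At the cost of a factor 2, we may also replace $X_k$ by $\varepsilon_k|X_k|$.

Put $u=N/\ell^3$. By Corollary 2.4 and (5), the terms with $X_k^2\le u$ contribute at most $C(\sqrt N+\sqrt{n\log n})$. For the remaining terms, set

$$w_k=|X_k|\mathbf 1_{\{X_k^2>u\}},\qquad q=1/u,\qquad\mathcal E=\{(i,j)\in\mathbb Z\times J:w_{i-j}\ne0\}.$$

Then $\mathbb P(w_k\ne0)\le q$ and

$$q\,\mathbb E|\mathcal E|\le2Nnq^2=2\ell^6/K.\tag{13}$$

We claim that with probability at least $0.99$ with respect to $w$,

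$$\mathbb E_\varepsilon\|\Gamma_J(\varepsilon w)\|\le C\big(\sqrt\Lambda\,|w|+\sqrt{n\log n}\big).\tag{14}$$

*Case 1: $K\ge\ell^7$.* By (13), Lemma 2.5 applies to $\mathcal E$ with $\theta^3=2K^{-1/7}$ and the natural filtration of $w$. For $N_0$ large we have $3\theta\le0.01$ and $\log(1/\theta)\ge c\log(2K)$. By (5), it follows that $h(\mathcal E)\le C\Lambda$ with probability at least $0.99$. Now (12) gives (14).

*Case 2: $K<\ell^7$.* Put $\lambda=\log\ell$. For $N_0$ large, (5) shows that $1\le\lambda\le2\Lambda$. Define

$$v_k=\min(\lambda w_k^2/n,\,1),\qquad\sigma_i=\sum_{j\in J}v_{i-j}.$$

Since $0\le v_k\le1$ and $\mathbb Ev_k\le\lambda/n$, we have $\mathbb Ee^{\sigma_i}\le e^{2\lambda}$. Call row $i$ *heavy* if $\sigma_i>19\lambda$, and let $\mathcal H$ be the set of cells of $\mathcal E$ in heavy rows.

Heaviness is not adapted to the natural filtration, so we expose the sequence in both directions. For a cell $(i,j)$, let $\sigma_{ij}^<$ be the sum of those terms $v_k$ of $\sigma_i$ with $k<i-j$. Define $\sigma_{ij}^>$ in the same way with $k>i-j$. Put

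$$\mathcal E^<=\{(i,j)\in\mathcal E:\sigma_{ij}^<>9\lambda\},\qquad\mathcal E^>=\{(i,j)\in\mathcal E:\sigma_{ij}^>>9\lambda\}.$$

As $\sigma_{ij}^<+\sigma_{ij}^>\ge\sigma_i-1$, we have $\mathcal H\subset\mathcal E^<\cup\mathcal E^>$.

The event $\{\sigma_{ij}^<>9\lambda\}$ is independent of $w_{i-j}$ and has probability at most $e^{-7\lambda}=\ell^{-7}$. Thus

$$q\,\mathbb E|\mathcal E^<|\le2Nnq^2\ell^{-7}\le2/\ell.$$

Apply Lemma 2.5 to $\mathcal E^<$ with $\theta^3=2/\ell$, exposing the $w_k$ in increasing order of $k$. Apply it to $\mathcal E^>$ in decreasing order. With probability at least $1-6\theta$ we obtain $h(\mathcal H)\le C\lambda$. The same argument works with $-J$ in place of $J$. For $N_0$ large, both conclusions hold with probability at least $0.99$. Fix such a $w$.

Write $w=w'+w''$, where $w_k'=w_k\mathbf 1_{\{w_k^2\le n/\lambda\}}$. A row that is not heavy contains at most $19\lambda$ nonzero entries of $\Gamma_J(w'')$. Assigning these entries to their rows and using (12), we get

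$$\|\Gamma_J(\varepsilon w'')\|\le2\sqrt{19\lambda+h(\mathcal H)}\,|w|\le C\sqrt\lambda\,|w|.$$

A row that is not heavy also satisfies $\sum_{j\in J}(w'_{i-j})^2\le19n$. Hence, when Proposition 2.3 is applied to $w'$ with $d=19n$, the sets $R(J)$ and $R(-J)$ consist of rows that are heavy for $J$ and $-J$ respectively. By (12), $\rho\le C\sqrt\lambda\,|w|$. Now (7) completes the proof of (14).

Finally, $\mathbb E\max_kw_k\le\mathbb E|w|\le\sqrt{2N}$. By (14) and Markov's inequality,

$$\mathbb P\Big(\|\Gamma_J(\varepsilon w)\|>C\big(\sqrt{N\Lambda}+\sqrt{n\log n}\big)\Big)\le0.02.$$

The matrix $\Gamma_J(\varepsilon w)$ is a sum of the independent symmetric matrices $\varepsilon_kw_k\Gamma_J(e_k)$, whose norms are $w_k$. Proposition 4.3 therefore gives the required bound on its expected norm, and hence on that of its submatrix $T_J(\varepsilon w)$. □

## 3 Proofs of Theorem 1.2 and Proposition 1.3

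**Upper estimates** We may assume that $N\ge N_0$, so that $u=N/\ell^3\ge\sqrt N$. Put

$$\tau^2=\max_k\mathbb EX_k^2\mathbf 1_{\{X_k^2>u\}},\qquad Y_k=X_k\mathbf 1_{\{X_k^2\le u\}}-\mathbb EX_k\mathbf 1_{\{X_k^2\le u\}}.$$

Then $Y_k^2\le4u$ and $1-2\tau^2\le\mathbb EY_k^2\le1$. The variables $X_k-Y_k$ are centered, with variance at most $\tau^2$. Since $\Lambda\le C\log\log N$, Theorem 1.1 (ii) gives

$$\mathbb E\|T_J(X-Y)\|\le C\tau\big(\sqrt{N\log\log N}+\sqrt{n\log n}\big).\tag{15}$$

Corollary 2.4 applies to $Y$ with $D=n\ell+4N/\ell$. Together with (5) and (15), it yields

$$\mathbb E\|T_J\|\le C\big(1+\tau\sqrt{\log\log N}\big)\big(\sqrt N+\sqrt{n\log n}\big)\tag{16}$$

and

$$\mathbb E\Big\|\frac1NT_J(Y)^TT_J(Y)-\mathrm{Id}\Big\|\le C\Big(\sqrt{\frac DN}+\frac DN\Big)+2\tau^2.\tag{17}$$

On $\mathcal X(\psi,L)$ we have $\tau^2\le L/\psi(N^{1/4})$. Thus (16) proves sufficiency in Theorem 1.2 (i).

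For (ii), suppose that $\psi(t)/\log\log t\to\infty$ and $N\ge An\log n$. As $A\to\infty$, both $N$ and $K$ tend to infinity. Therefore

$$\frac DN=\frac{n\log n}N+\frac{\log K}K+\frac4\ell\to0,\qquad\tau^2\log\log N\to0,$$

uniformly over $J$ and over the class. By (15), (17) and Markov's inequality, (2) holds with probability at least $1-\delta$ once $A$ is large enough.

For the upper bound in (iii) we may assume $p\le3$, since $C_p^*$ is nonincreasing in $p$. Put $a=(p-2)/6$ and $L=\max_k\|X_k\|_p\ge1$. The inequalities of Hölder and Chebyshev give

$$\tau^2\le L^2u^{-(p-2)/p}\le L^2e^{-a\ell}.$$

Since $\log\ell\le\log(1/a)+a\ell$, it follows that $\tau^2\log\log N\le L^2(1+\log(1/a))$. Substituting this into (16) proves the bound.

**Lower estimates** All the remaining assertions follow from one consequence of Lemma 2.2.

**Lemma 3.1.** *Let $M$ exceed a sufficiently large absolute constant and put $s=\lfloor\log\log M\rfloor$. Let $X$ be symmetric, with $M^2\,\mathbb P(|X|=M)=\sigma^2$ for some $\sigma\in(0,1]$. There are $N\ge M$ and $J\subset[N]$ of size $\lfloor N/\log^2N\rfloor$ such that, for independent copies of $X$,*

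$$\mathbb P\Big(\|T_J\|\ge\frac{\sigma\sqrt{Ns}}{25}\Big)\ge1-\frac{32}s.$$

*Proof.* Take $N=\lceil16sM^2/\sigma^2\rceil$ and $n=\lfloor N/\ell^2\rfloor$. Then $K\le2\ell^2$, and for large $M$,

$$2^s\le\ell^{\log2}\le\frac\ell{2\log(2K)}.$$

Lemma 2.1 provides a $2^s$-universal set $J$ of size $n$. Since $\mathbb P(|X|=M)\ge16s/N$, Lemma 2.2 applies. Finally, $N\le17sM^2/\sigma^2$ implies $Ms/6\ge\sigma\sqrt{Ns}/25$. □

We build the distributions as follows. Given distinct numbers $M_r\ge2$ and weights with $\sum_r\sigma_r^2\le1$, give each of the points $\pm M_r$ mass $\sigma_r^2/(2M_r^2)$. Divide the remaining mass equally between $\pm b$, where

$$b^2=\frac{1-\sum_r\sigma_r^2}{1-\sum_r\sigma_r^2/M_r^2}\le1.$$

The resulting variable is symmetric, has variance one, and satisfies

$$\mathbb EX^2\psi(|X|)\le\psi(1)+\sum_r\sigma_r^2\psi(M_r).\tag{18}$$

To prove Proposition 1.3, choose large numbers $M_r\uparrow\infty$, $r\ge1$, such that $\psi(M_r)\le8^{-r}s_r$, where $s_r=\lfloor\log\log M_r\rfloor$. Put $\sigma_r^2=2^r/s_r$. Then

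$$\sum_r\sigma_r^2\le\sum_r\sigma_r^2\psi(M_r)\le\frac13,$$

so the construction is valid and (18) is finite. Since $\sigma_r\sqrt{s_r}\to\infty$, Lemma 3.1 supplies the required $N_r$ and $J_r$. This also proves necessity in Theorem 1.2 (i).

For necessity in (ii), suppose that $\psi(t)/\log\log t$ does not tend to infinity. Then there is a constant $B$ such that $\psi(M)\le Bs$ for arbitrarily large $M$, where $s=\lfloor\log\log M\rfloor$. For each such $M$ use a single pair of large atoms, with $\sigma^2=2500/s$. By (18), all the resulting i.i.d. sequences belong to $\mathcal X(\psi,\psi(1)+2500B)$. Lemma 3.1 gives $\|T_J\|\ge2\sqrt N$ with probability tending to one, while $N/(n\log n)\to\infty$. Hence (2) fails.

For the lower bound in (iii), let $p$ be close to 2, and take $M=\exp(1/(p-2))$ and $\sigma=1$. Then $X\in\{0,\pm M\}$ and $\mathbb E|X|^p=M^{p-2}=e$. Lemma 3.1 gives a matrix with $n\log n\le N$ and

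$$\mathbb E\|T_J\|\ge c\sqrt{N\log\frac1{p-2}}.$$

For $p$ bounded away from 2 it is enough to note that $C_p^*\ge1$. This follows by taking random signs, $n=2$ and $N\to\infty$. □

## 4 Appendix

We state here the standard inequalities used above. The first combines decoupling [11, Lemma IV.4] with symmetrization [2, proof of Proposition 4.4].

**Proposition 4.1.** *Let $(\xi_k)$ be a finite sequence of independent centered variables, $(\xi_k')$ an independent copy, and $b_{kl}$ elements of a normed space. For $p\ge1$,*

$$\mathbb E\Big\|\sum_{k\ne l}\xi_k\xi_lb_{kl}\Big\|^p\le4^p\,\mathbb E\Big\|\sum_{k\ne l}\xi_k'\xi_lb_{kl}\Big\|^p.$$

*Moreover,*

$$\mathbb E\Big\|\sum_{k\ne l}\xi_k\xi_lb_{kl}\Big\|\le4\,\mathbb E\Big\|\sum_{k\ne l}\varepsilon_k\varepsilon_l|\xi_k||\xi_l|b_{kl}\Big\|.$$

Next is the noncommutative Khintchine inequality of Lust-Piquard, see [11, Corollary IV.2].

**Proposition 4.2.** *Let $(Z_k)$ be a finite sequence of real matrices of the same size, and let $S=\sum_k\varepsilon_kZ_k$. For every integer $r\ge1$,*

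$$\mathbb E\operatorname{tr}(S^TS)^r\le(Cr)^r\max\Big\{\operatorname{tr}\Big(\sum_kZ_kZ_k^T\Big)^r,\ \operatorname{tr}\Big(\sum_kZ_k^TZ_k\Big)^r\Big\}.$$

The last two statements are the Hoffmann-Jørgensen inequality [8, Proposition 6.8] and the Sudakov minoration [8, Theorem 3.18].

**Proposition 4.3.** *Let $S=\sum_k\xi_k$ be a finite sum of independent symmetric integrable vectors in a finite-dimensional normed space. If $\mathbb P(\|S\|>t)\le1/24$, then $\mathbb E\|S\|\le6t+6\,\mathbb E\max_k\|\xi_k\|$.*

**Proposition 4.4.** *If $(\xi_1,\dots,\xi_m)$ is a centered Gaussian vector with $\mathbb E(\xi_i-\xi_j)^2\ge a^2$ for all $i\ne j$, then $\mathbb E\max_i\xi_i\ge ca\sqrt{\log m}$.*
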